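\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dn}{\Delta_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\en}{\mathfrak{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The minimax cost of discrete sampling for sparse drift estimation in high-dimensional diffusion processes}
\author{Claude}
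\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary $d$-dimensional diffusion with identity diffusion matrix, observed with step $\dn$ up to time $T=n\dn$. The drift is Lipschitz and strongly monotone. It depends linearly on an $s$-sparse parameter through a known dictionary of $p\ge4s$ uniformly Lipschitz fields, with Fisher information at least $l\le d$ in sparse directions and $O(d)$ on the diagonal. Amorino, Pina and Podolskij showed that sampling does not affect their bound for the Lasso when $s^2dn\dn^2\to0$. We determine how far any estimator can relax this condition. Suppose that $s\ln(ep/s)$ is at most a small multiple of $d$, that $\dn$ is below a dimension-free constant, and that $T$ exceeds an explicit polynomial threshold. Then the minimax squared error, in the worst case over dictionaries, has the exact order
\[
\frac{s\ln(ep/s)}{lT}\Big(1+\frac{s\,d^2\dn^2}{l^2}\Big).
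\]
Thus $n$ can be removed from the sampling condition, but the dimension cannot. The upper bound comes from a two-step estimator based on exhaustive search. For $l=1$ and bounded $s$, the lower bound persists up to a factor $\ln^2d$ for dictionaries whose derivatives of every order are bounded independently of $d$. In particular, the Kessler-type condition $dn\dn^\nu\to0$ is insufficient for every estimator when $\nu>7$.
\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models are written in continuous time and fitted to discrete data. In fixed dimension, the conditions that this imposes on the sampling step are properties of the method. The condition $n\dn^2\to0$ of Florens-Zmirou \cite{Flo} was weakened to $n\dn^3\to0$ by Yoshida \cite{Yos}, and to $n\dn^\nu\to0$ with arbitrary $\nu$ by Kessler \cite{Kes}. Martingale estimating functions \cite{BS} have no discretization bias at all. In this paper we show that, when the dimension grows, part of the sampling condition belongs to the statistical experiment itself, and we identify that part.

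Let $X$ be the stationary solution in $\R^d$ of
\begin{equation}\label{model}
dX_t=-b_\theta(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta_j\phi_j,
\end{equation}
where $W$ is a Brownian motion and the fields $\phi_j:\R^d\to\R^d$ are known. The true parameter $\theta_0$ has at most $s$ non-zero entries. We observe $X_{t_0},\dots,X_{t_n}$, with $t_i=i\dn$ and $T=n\dn$.

For a continuous record, sparse estimation is well understood in the Ornstein--Uhlenbeck (OU) case \cite{GM,CMP20,DS}. General drifts are treated by Cio{\l}ek, Marushkevych and Podolskij \cite{CMP}, who also give a lower bound for that experiment. Lower bounds on the horizon $T$ go back to Bento, Ibrahimi and Montanari \cite{BIM}.

Our starting point is the work of Amorino, Pina and Podolskij \cite{APP} on discrete observations of \eqref{model}. They consider a uniformly Lipschitz dictionary, a strongly monotone drift, and a Fisher information with restricted eigenvalue $l$. For a long enough horizon, they obtain for the Lasso based on the Euler contrast
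\begin{equation}\label{APP}
\|\widehat\theta_L-\theta_0\|_2^2=O_\P\Big(\frac{ds\ln p}{l^2T}\Big)\qquad\text{if}\quad s^2dn\dn^2\to0 .
\end{equation}
They ask whether corrections in the style of \cite{Kes} can relax this condition. For OU processes, Dexheimer and Jeszka \cite{DJ} have since reached the continuous-time rate under a condition of the form $sT\dn^2\to0$. These are sufficient conditions for particular estimators. We know of no lower bound for the sparse model \eqref{model} in which the sampling step appears.

We prove matching upper and lower bounds. Under the assumptions of Section \ref{ss:ass}, if $s\ln(ep/s)\le cd$, $\dn$ is below a constant and $T$ satisfies \eqref{horizon}, the worst-case minimax squared error has order
\begin{equation}\label{psi}
\psi:=\frac{s\ln(ep/s)}{lT}\Big(1+\frac{s\,d^2\dn^2}{l^2}\Big).
\end{equation}
In this range, the continuous-record rate $s\ln(ep/s)/(lT)$ is attainable for all dictionaries if and only if $\sqrt s\,d\dn=O(l)$. The rate in \eqref{APP}, with $\ln(ep/s)$ in place of $\ln p$, is attainable if and only if $sd\dn^2=O(l)$. For fixed $s$ and $l$, one can therefore delete the factor $n$ from the condition in \eqref{APP}, but $d\dn^2$ has to stay bounded. The lower bound holds in a model satisfying all the assumptions of \cite{APP}, and the upper bound uses only some of them.

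Higher-order corrections need smooth coefficients, so one may hope that smoothness removes the obstruction. It does not. For $l=1$ and bounded $s$ we obtain the same lower bound, up to a factor $\ln^2d$, with fields whose derivatives of every order are bounded uniformly in $d$.

The lower bounds use fields that oscillate many times along the path between two observations. That sampling hides fine scales is familiar from low-frequency nonparametric estimation \cite{GHR,Nic} and from multiscale models \cite{PPS}. Our point is that in high dimension such oscillation is compatible with uniform regularity and a well-conditioned Fisher information. The upper bound rests on a dimension-free stability inequality, which recovers the drift from the one-step conditional mean without reversibility. We use it to build instruments for a martingale estimating function as in \cite{BS}. The resulting criterion is in the spirit of the Dantzig selector \cite{CT}, and the instruments play the role of Donoho's vaguelettes \cite{Don}.

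Sections \ref{ss:not} and \ref{ss:ass} fix the notation and the assumptions. The main results are stated in Section \ref{s:main}, and the inequalities behind them in Section \ref{s:ineq}. Section \ref{s:concl} lists what remains open, and Section \ref{s:proofs} contains the proofs.

\subsection{Notation}\label{ss:not}

We write $\|\cdot\|_q$ for the $l_q$-norms on $\R^p$, and $|\cdot|$ for the Euclidean or Frobenius norm elsewhere. A vector is $s$-sparse if it has at most $s$ non-zero entries. The set of $s$-sparse elements of the parameter set $\Theta$ is $\Theta_s$. The cone $\mathcal C(s,c_0)$ consists of the $v\neq0$ for which $\|v\|_1$ is at most $1+c_0$ times the sum of the $s$ largest $|v_j|$.

Under $\P_\theta$ the process $(X_t)_{t\in\R}$ is stationary, with marginal law $\mu_\theta$. The norm and scalar product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$, and operators act on vector fields componentwise. We set $\Phi=(\phi_1,\dots,\phi_p)$ and
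\[
I(\theta)=\E_\theta[\Phi(X_0)^\star\Phi(X_0)],\qquad \|v\|_{I(\theta)}=\|\Phi v\|_{\mu_\theta},\qquad m_\theta(x)=\E_\theta[X_{\dn}\mid X_0=x].
\]
A \emph{model} is a dictionary together with a parameter set. Its minimax risk is
\[
\cR:=\inf\Big\{r>0:\ \text{some estimator satisfies }\sup_{\theta\in\Theta_s}\P_\theta\big(\|\widehat\theta-\theta\|_2^2>r\big)\le\tfrac14\Big\}.
\]
Throughout, $p\ge4s$, $0<l\le d$ and $T\ge1$. The positive constants $c,C$ may change from line to line. They are absolute in the lower bounds. Elsewhere they depend only on the constants $L$ and $M$ introduced next.

\subsection{Assumptions}\label{ss:ass}

We fix $L\ge1$, $M\in(0,1]$ and $\gamma>0$.

\begin{assumption}\label{A1}
$\Theta\subset[-L,L]^p$. The fields $\phi_0,\dots,\phi_p$ and $b_\theta$, $\theta\in\Theta_s$, are $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A2}
$\langle b_\theta(x)-b_\theta(y),x-y\rangle\ge M|x-y|^2$ for all $x,y\in\R^d$ and $\theta\in\Theta_s$.
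\end{assumption}

\begin{assumption}\label{A3}
For $\theta\in\Theta_s$ we have $\max_jI(\theta)_{jj}\le L^2d$, and $\|v\|_{I(\theta)}^2\ge l\|v\|_2^2$ for all $2s$-sparse $v$.
\end{assumption}

The upper bound needs nothing else. Our examples satisfy the following as well.

\begin{assumption}\label{A4}
$\Theta$ is compact and convex, and Assumptions \ref{A1}--\ref{A3} hold on all of $\Theta$. The functions $\langle\phi_i,\phi_j\rangle$, $1\le i,j\le p$, are $L$-Lipschitz. Moreover $\|v\|_{I(\theta)}^2>l\|v\|_2^2$ for all $\theta\in\Theta$ and $v\in\mathcal C(s,3+4/\gamma)$.
\end{assumption}

\begin{remark}
Assumptions \ref{A1}--\ref{A4} contain the hypotheses of \cite{APP} for the general linear drift. They also make explicit the uniform bounds on $\|\theta_0\|_\infty$, on the Lipschitz norm of $b_{\theta_0}$ and on $I(\theta_0)_{jj}/d$ that are used there.
\end{remark}

\section{Main results}\label{s:main}

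\subsection{Main results for Lipschitz dictionaries}

We begin with the lower bound.

\begin{theorem}\label{thLower}
Let $L\ge240$ and $M\le1/2$. There is $c_\gamma>0$, depending only on $\gamma$, with the following property. If $s\ln(ep/s)\le c_\gamma d$, there is a model, not depending on the observation times, which satisfies Assumptions \ref{A1}--\ref{A4} and
\begin{equation}\label{iso}
2\sqrt l\,\|v\|_2\le|\Phi(x)v|\le6\sqrt l\,\|v\|_2\qquad(x\in\R^d)
\end{equation}
for all $2s$-sparse $v$, and in which:
\begin{itemize}
\item[(i)] for equidistant observations with $\dn\le1$, we have $\cR\ge c\min\{1/s,\psi\}$;
\item[(ii)] for observations at any $n+1$ deterministic times, whatever the horizon,
\[
\cR\ge c\min\Big\{\frac1s,\ \frac{ds\ln(ep/s)}{l^2n}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rkCont}
The loss is due to sampling alone. Given the whole path, let $u$ be the error of the maximizer over $\Theta_s$ of the likelihood conditional on $X_0$. By \eqref{iso},
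\[
2lT\|u\|_2^2\le\Big|u^\star\int_0^T\Phi(X_t)^\star dW_t\Big|,
\]
and the stochastic integral is sub-Gaussian with variance at most $36lT$ in every $2s$-sparse unit direction. A covering argument gives $\|u\|_2^2\le Cs\ln(ep/s)/(lT)$ with probability at least $3/4$. For example, take $s=l=1$, $p=d^2$, $\dn=d^{-1/4}$ and $T\asymp d^{5/4}$. Then $\dn\to0$ and $d\ln(p)/T\to0$, and the path yields a uniformly consistent estimator. By part (i), the samples do not.
\end{remark}

We now construct an estimator that matches part (i). Let $\en\in[l,L^2d]$ satisfy
\[
\|\nabla\phi_j\|_{\mu_\theta}^2\le\en\qquad(1\le j\le p,\ \theta\in\Theta_s).
\]
The value $\en=L^2d$ is always admissible. For $\epsilon\in(0,1)$ we define the constants
\begin{gather}
\kappa:=1+\frac LM,\qquad N:=\lceil12\kappa\rceil,\qquad \Delta_*:=\frac1{24\kappa NL},\label{const}\\
\Lambda:=1+\frac{s\en\dn}{l},\qquad \tau:=\frac{l}{1024\kappa s\en},\qquad q:=\ln\frac{pdT}{\epsilon},\qquad B:=L\Big(\sqrt d+\sqrt{3q/M}\Big).\nonumber
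\end{gather}
Let $\bar\phi_j$ be $\phi_j$ followed by the projection onto the centred ball of radius $B$. Consider the path functionals
\[
\Gamma_j':=\bar\phi_j(X_{-N\dn}),\qquad \Gamma_j'':=\frac{\dn}{\tau}\sum_{k=0}^{N-1}\big(\bar\phi_j(X_{-k\dn})-\bar\phi_j(X_{-k\dn-\tau})\big).
\]
For $\vartheta\in\Theta_s$ the instruments are $h_j^\vartheta:=\alpha_j^\vartheta+\beta_j^\vartheta$, where
\[
\alpha_j^\vartheta(x):=\E_\vartheta[\Gamma_j'\mid X_0=x],\qquad \beta_j^\vartheta(x):=\E_\vartheta[\Gamma_j''\mid X_0=x].
\]
We choose versions with $|\alpha_j^\vartheta|\le B$ and $|\beta_j^\vartheta|\le2NB\dn/\tau\le C\Lambda B$ everywhere. A subscript $v\in\R^p$ denotes a linear combination, as in $h_v^\vartheta=\sum_jv_jh_j^\vartheta$.

For each set of $s$ coordinates, cut $[-L,L]^s$ into $\lceil2LsB\sqrt T\rceil^s$ equal cubes, and keep one point of $\Theta_s$ from each cube that contains one. This gives a $1/(B\sqrt T)$-net $\cN\subset\Theta_s$ for $\|\cdot\|_1$, with $\ln\#\cN\le Csq$. We take $n$ even, discarding an observation if necessary. The first half of the sample gives a pilot estimator, and the second half gives the final one:
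\begin{align*}
\widetilde\theta&\in\argmin_{\theta\in\cN}\sum_{i\le n/2}|X_{t_i}-m_\theta(X_{t_{i-1}})|^2,\\
\widehat\theta&\in\argmin_{\theta\in\cN}Q(\theta),\qquad
Q(\theta):=\sup_{\substack{v\ 2s\text{-sparse}\\ \|v\|_{I(\widetilde\theta)}=1}}\Big|\frac2T\sum_{i>n/2}\big\langle h_v^{\widetilde\theta}(X_{t_{i-1}}),\,X_{t_i}-m_\theta(X_{t_{i-1}})\big\rangle\Big|.
\end{align*}

\begin{theorem}\label{thUpper}
There are $C_0$ and $C$, depending only on $L$ and $M$, such that the following holds. Under Assumptions \ref{A1}--\ref{A3}, let $\dn\le\Delta_*$ and
\begin{equation}\label{horizon}
T\ge C_0\,\frac{s^3\Lambda^4q\,(d+q)^2}{l^2}.
\end{equation}
Then for every $\theta_0\in\Theta_s$, with $\P_{\theta_0}$-probability at least $1-\epsilon$,
\[
l\,\|\widehat\theta-\theta_0\|_2^2\le\|b_{\widehat\theta}-b_{\theta_0}\|_{\mu_{\theta_0}}^2\le C\,\frac{s\ln(ep/(s\epsilon))}{T}\Big(1+\frac{s\en^2\dn^2}{l^2}\Big).
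\]
\end{theorem}

Together, the two theorems give the minimax rate.

\begin{corollary}\label{corRate}
Let $L\ge240$, $M\le1/2$, $s\ln(ep/s)\le c_\gamma d$ and $\dn\le\Delta_*$. Assume \eqref{horizon} with $\en=L^2d$ and $\epsilon=1/4$. Let $\cR^*$ be the supremum of $\cR$ over the models satisfying Assumptions \ref{A1}--\ref{A3}, or over those satisfying Assumptions \ref{A1}--\ref{A4}. Then $c\psi\le\cR^*\le C\psi$. In particular, along any sequence of parameters in this range:
\begin{itemize}
\item[(i)] $\cR^*=O\big(s\ln(ep/s)/(lT)\big)$ if and only if $\sqrt s\,d\dn=O(l)$;
\item[(ii)] $\cR^*=O\big(ds\ln(ep/s)/(l^2T)\big)$ if and only if $sd\dn^2=O(l)$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{horizon}, $\psi\le Cs\Lambda^2q/(lT)\le Cl/(sd)^2\le C/s$. So Theorems \ref{thLower} and \ref{thUpper} give $c\psi\le\cR^*\le C\psi$. The ratios of $\psi$ to the two rates are $1+sd^2\dn^2/l^2$ and $l/d+sd\dn^2/l$, and $l\le d$.
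\end{proof}

\begin{remark}
If $l\asymp d$, both conditions become $s\dn^2=O(1)$. If $s$ and $l$ are of order one, the cost of sampling starts at $\dn\asymp1/d$. When $s$ and $\Lambda$ are bounded, \eqref{horizon} asks for a horizon of order $d^2/l^2$ up to logarithmic factors, as does the threshold $T_1$ of \cite{APP}. The dimension enters the error bound of Theorem \ref{thUpper} only through $\en$. If each $\phi_j$, $j\ge1$, has a single non-zero component, as in the OU model, one may take $\en=\max\{l,L^2\}$.
\end{remark}

\subsection{Main results for smooth dictionaries}

The fields of Theorem \ref{thLower} have large second derivatives when $l\ll d$. Our next result shows that the obstruction does not depend on this.

\begin{theorem}\label{thSmooth}
Let $L\ge240$, $M\le1/2$, $l=1$ and $s\ln(ep/s)\le c_\gamma d$, with $c_\gamma$ small enough. There is a model satisfying Assumptions \ref{A1}--\ref{A4} and \eqref{iso}, in which $\phi_0(x)=x$ and $\phi_1,\dots,\phi_p$ are trigonometric polynomials with
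\[
|\partial_{e_1}\cdots\partial_{e_\nu}\phi_j(x)|\le5\cdot2^\nu(1+\nu)\sqrt{(2\nu-1)!!}
\]
for all $\nu\ge1$, all $x\in\R^d$ and all unit vectors $e_1,\dots,e_\nu$. In this model, for all $\dn\le1$,
\[
\cR\ge c\min\Big\{\frac1d,\ \frac{s\ln(ep/s)}{T}\Big(1+\frac{d^2\dn^2}{\ln^2d}\Big)\Big\}.
\]
\end{theorem}

Remark \ref{rkCont} shows that a continuous record gives the rate $s\ln(ep/s)/T$ in this model too. In the range of Corollary \ref{corRate} we have $\psi\le C/d$, so for bounded $s$ the lower bound is sharp up to the factor $\ln^2d$. It follows that in any sufficient condition of Kessler's type, the power of $d$ must grow at least linearly with the order.

\begin{corollary}\label{corKessler}
Let $\eta\ge0$ and $\nu>2\eta+5$. Consider the models of Theorem \ref{thSmooth} with $s=1$, $p=d^2$ and $d\to\infty$. One can choose $n$ and $\dn$ so that
\[
d^\eta n\dn^\nu\to0,\qquad \frac{T}{d^2\ln p}\to\infty,\qquad\text{and yet}\qquad \frac{\cR}{d\ln(p)/T}\to\infty .
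\]
Along this sequence no estimator attains the rate in \eqref{APP} uniformly over $\Theta_s$.
\end{corollary}

\begin{proof}
Take $\dn=d^{-1/2+\delta}$ and $T\asymp d^{2+3\delta}$. Since $(\nu-1)/2>\eta+2$, the first limit holds for small $\delta>0$, and the second is clear. Theorem \ref{thSmooth} gives $\cR\ge cd^{-1-\delta}/\ln d$, whereas $d\ln(p)/T\asymp d^{-1-3\delta}\ln d$.
\end{proof}

\section{The information and stability inequalities}\label{s:ineq}

\subsection{Information inequality for sampled waves}

Both examples have a triangular form. For a bounded Lipschitz map $f:\R^m\to\R^{m'}$ and independent Brownian motions $W^1,W^2$, consider the stationary solution of
\begin{equation}\label{triang}
dY_t=-Y_t\,dt+dW_t^1,\qquad dZ_t=-\big(Z_t+f(Y_t)\big)\,dt+dW_t^2 .
\end{equation}
We call $f$ a \emph{$k$-wave} if it is a finite sum of terms $\cos\langle\xi,y\rangle$ and $\sin\langle\xi,y\rangle$ with vector coefficients, all with $|\xi|=k$. Let $\KL(f)$ be the Kullback--Leibler divergence of the law of $(Y_{t_i},Z_{t_i})_{0\le i\le n}$ with respect to its law for $f=0$.

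\begin{proposition}\label{propInfo}
Let $\sup_y|f(y)|\le a$.
\begin{itemize}
\item[(i)] For any observation times in $[0,T]$, $\KL(f)\le(1+T/2)a^2$.
\item[(ii)] If $f$ is a $k$-wave, then $\KL(f)\le4(n+1)a^2/k^2$ for any $n+1$ deterministic times.
\item[(iii)] If $f$ is a $k$-wave, $a\le1/2$, $ak\le1$ and $t_i=i\dn$ with $\dn\le1$, then
\[
\KL(f)\le C\,\frac{Ta^2}{(k^2\dn)^2}.
\]
\end{itemize}
\end{proposition}

\subsection{Stability inequality for the conditional mean}

Call a drift \emph{admissible} if it is $L$-Lipschitz and satisfies the inequality of Assumption \ref{A2}. Let $b$ be admissible, with transition semigroup $(P_t)$ and invariant law $\mu$. The first ingredient is a sector condition whose constant does not depend on $d$. For OU operators, estimates of this kind are known, with the exact sector \cite{CFMP}.

\begin{proposition}\label{propSector}
For Lipschitz functions $f,h$ and $t>0$,
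\begin{equation}\label{sector}
|\langle h,(1-P_t)f\rangle_\mu|\le\kappa t\,\|\nabla h\|_\mu\|\nabla f\|_\mu .
\end{equation}
Moreover, for $r>0$,
\begin{equation}\label{analytic}
\E|f(X_t)-f(X_0)|^2\le2\kappa t\,\|\nabla f\|_\mu^2,\qquad \|(1-P_t)P_r\|_{L^2(\mu)\to L^2(\mu)}\le\frac{3\kappa t}{r}.
\end{equation}
\end{proposition}

Let $b'$ be a second admissible drift, and let $m$ and $m'$ be the conditional means of $X_{\dn}$ given $X_0$ under $b$ and $b'$. We put
\begin{gather*}
g:=b'-b,\qquad w:=\frac{m-m'}{\dn},\qquad K_t:=\frac1t\int_0^tP_r\,dr,\\
\cD:=P_{N\dn}+\frac{\dn}{\tau}(1-P_\tau)\sum_{k=0}^{N-1}P_{k\dn}.
\end{gather*}
Regression on the samples gives access to $w$, which is a smoothed version of $g$. The operator $\cD$ approximately undoes the smoothing.

\begin{proposition}\label{propStab}
We have $|w|\le K_{\dn}|g|$ pointwise. If $\dn\le\Delta_*$ and $\tau>0$ satisfies $512\kappa\tau\|\nabla g\|_\mu^2\le\|g\|_\mu^2$, then
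\[
\|\cD w-g\|_\mu\le\tfrac12\|g\|_\mu .
\]
\end{proposition}

The three propositions are proved in Section \ref{ss:proofIneq}.

\section{Conclusions and outlook}\label{s:concl}

In the range of Corollary \ref{corRate}, discrete sampling multiplies the worst-case minimax risk by a factor of order $1+sd^2\dn^2/l^2$. The sample size in the condition of \cite{APP} can be avoided by changing the estimator. The dimension cannot, even for smooth drifts.

Three questions remain open. Our estimator knows $s$ and $l$, searches over supports and uses exact conditional expectations; we do not know whether the rate is attainable in polynomial time. We have not shown that the horizon \eqref{horizon} is the shortest possible. Finally, for smooth dictionaries we have not determined the dependence on $s$, nor whether the factor $\ln^2d$ can be removed.

\section{Proof of main results}\label{s:proofs}

\subsection{Proof of the lower bounds}

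\subsubsection{Steps common to both constructions}

We take $\phi_0(x)=x$ and $\Theta=\{\theta\in[0,\infty)^p:\|\theta\|_1\le r_0\}$ with $r_0=1/480$. Let $K_\gamma=\lceil100(4+4/\gamma)^2\rceil$.

\begin{lemma}\label{lemAss}
Suppose that $\phi_j$ and $\langle\phi_i,\phi_j\rangle$ are $240$-Lipschitz for $1\le i,j\le p$, and that \eqref{iso} holds for all $K_\gamma s$-sparse $v$. Then Assumptions \ref{A1}--\ref{A4} hold for $L\ge240$ and $M\le1/2$.
\end{lemma}

\begin{proof}
For $\theta\in\Theta$ the field $\Phi\theta$ is $\frac12$-Lipschitz, and $I(\theta)_{jj}\le36l\le L^2d$. Only the cone condition remains, and we use the usual splitting argument \cite{CT,BRT}. Let $v\in\mathcal C(s,3+4/\gamma)$. Sort its entries by decreasing modulus and split it into blocks $v^{(0)},v^{(1)},\dots$ of $K_\gamma s$ entries. Then
\[
\sum_{i\ge1}\|v^{(i)}\|_2\le\frac{\|v\|_1}{\sqrt{K_\gamma s}}\le\frac{\|v\|_2}{10}.
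\]
Hence $|\Phi(x)v|\ge(2\cdot\frac9{10}-\frac6{10})\sqrt l\,\|v\|_2>\sqrt l\,\|v\|_2$.
\end{proof}

We use the covering argument of \cite[Section 5]{BDDW} in the following form. Let $A$ be a random linear map on $\R^p$ such that $|Av|\in[\frac{19}{20},\frac{21}{20}]$ with probability at least $1-2e^{-cd}$, for each unit vector $v$. Then
\begin{equation}\label{rip}
\P\big(\tfrac34\le|Av|\le\tfrac54\text{ for all $K_\gamma s$-sparse unit }v\big)\ge1-2e^{CK_\gamma s\ln(ep/s)-cd}.
\end{equation}
By decreasing $c_\gamma$ we can make the exponent at most $-cd/2$, and ensure that $d$ exceeds both $s$ and any given absolute constant.

Write $\KL(\theta)$ for the divergence of the law of the observations under $\theta$ with respect to their law under $0$. We use Fano's inequality in the form of \cite[Theorem 2.5]{Tsy}:
\begin{itemize}
\item[(F)] If $H\ge2$, the points $0,\theta^1,\dots,\theta^H\in\Theta_s$ are $\delta$-separated in $\|\cdot\|_2$, and $\KL(\theta^i)\le10^{-3}\ln H$ for all $i$, then $\cR\ge\delta^2/4$.
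\end{itemize}
Since $p\ge4s$, there is a set $\mathcal V\subset\{0,1\}^p$ of vectors with $s$ ones and mutual Hamming distances above $s/2$, such that $\ln\#\mathcal V\ge cs\ln(ep/s)$ \cite[Lemma 4.10]{Mas}. Apply (F) to the points $\delta v/\sqrt s$, $v\in\mathcal V$, which have norm $\delta$ and are $\delta/\sqrt2$-separated. For $r\le r_0^2/s$ and $\mathcal I>0$ we obtain
\begin{equation}\label{fano}
\KL(\theta)\le\mathcal I\|\theta\|_2^2\ \text{ on }\{\theta\in\Theta_s:\|\theta\|_2^2\le r\}\quad\Longrightarrow\quad\cR\ge c\min\Big\{r,\frac{s\ln(ep/s)}{\mathcal I}\Big\}.
\end{equation}
Both models below have the form \eqref{triang}, up to independent OU coordinates that carry no information, and satisfy \eqref{iso}. By Proposition \ref{propInfo}(i) we may take $\mathcal I=54lT$, so in both
\begin{equation}\label{contLower}
\cR\ge c\min\Big\{\frac1s,\frac{s\ln(ep/s)}{lT}\Big\}.
\end{equation}

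\subsubsection{Proof of Theorem \ref{thLower}}

Each field will have a slow part and a fast part. When the $s$ fields of a block are added, the slow parts cancel and the fast parts reinforce each other. This produces the factor $s$ in the bracket of \eqref{psi}.

\emph{The dictionary.} Let $m=\lfloor d/6\rfloor$, $k=\frac14\sqrt{m/l}$ and $H=\lfloor p/s\rfloor$. Choose $H$ disjoint blocks of $s$ indices. Let $e_1,\dots,e_H\in\R^p$ be their indicator vectors divided by $\sqrt s$, and let $\Pi$ be the orthogonal projection onto the span of these vectors. For $r\le m$, draw independent uniform sign vectors $\rho_r\in\{\pm1\}^p$ and $\rho_r'\in\{\pm1\}^H$, and set
\[
\chi_r=(1-\Pi)\rho_r,\quad k_r=k,\qquad\qquad \chi_{m+r}=\sum_{i=1}^H\rho'_{r,i}e_i,\quad k_{m+r}=\sqrt s\,k .
\]
Write $x=(y_1,z_1,\dots,y_{2m},z_{2m},x')$ with $y_r\in\R$, $z_r\in\R^2$ and $x'\in\R^{d-6m}$. We let the $z_r$-component of $\Phi(x)v$ be
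\[
k^{-1}\langle\chi_r,v\rangle\,\big(\cos(k_ry_r),\ \sin(k_ry_r)\big),\qquad 1\le r\le2m,
\]
and all other components be zero.

For $r\le m$ we have $\|\chi_r\|_\infty\le2$ and $\|\chi_{m+r}\|_\infty\le s^{-1/2}$. Distinct components $z_r$ depend on distinct variables $y_r$, so each $\phi_j$ is $2$-Lipschitz. Furthermore
\[
|\Phi(x)v|^2=\frac{16l}{m}\sum_{r=1}^m\big(\langle\chi_r,v\rangle^2+\langle\chi_{m+r},v\rangle^2\big)
\]
does not depend on $x$, so the products $\langle\phi_i,\phi_j\rangle$ are constant. For a unit vector $v$ the summands are independent, have mean $\|(1-\Pi)v\|_2^2+\|\Pi v\|_2^2=1$, and have sub-exponential norm at most $C$. By Bernstein's inequality, \eqref{rip} applies to $A=\Phi(0)/(4\sqrt l)$. We fix signs for which \eqref{iso} holds for all $K_\gamma s$-sparse $v$. Lemma \ref{lemAss} then gives Assumptions \ref{A1}--\ref{A4}. Under every parameter the pairs $(y_r,z_r)$ are independent systems of the form \eqref{triang}, so their divergences add up.

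\emph{Part (i).} We have $sk^2\asymp sd/l$. If $sk^2\dn\le1$, the claim is \eqref{contLower}. Otherwise $\sqrt s\,k\ge1$. Consider $\theta^i=\delta e_i$ for $i\le H$, with $\delta\sqrt s\le r_0$. These points lie in $\Theta_s$. For $r\le m$ we have $\langle\chi_r,\theta^i\rangle=0$ and $|\langle\chi_{m+r},\theta^i\rangle|=\delta$. So the first $m$ systems are unperturbed, and each of the others is driven by a $\sqrt s\,k$-wave of amplitude $a=\delta/k$. Here $a\le a\sqrt s\,k\le r_0$, and Proposition \ref{propInfo}(iii) gives
\[
\KL(\theta^i)\le Cm\,\frac{T\delta^2/k^2}{(sk^2\dn)^2}=\frac{16C\,lT\delta^2}{(sk^2\dn)^2}.
\]
Since $\ln H\ge c\ln(ep/s)$, it follows from (F) that
\[
\cR\ge c\min\Big\{\frac1s,\ \frac{\ln(ep/s)}{lT}\Big(\frac{sd\dn}{l}\Big)^2\Big\}.
\]
Together with \eqref{contLower}, this proves (i).

\emph{Part (ii).} All wave numbers are at least $k$. By Proposition \ref{propInfo}(ii) and \eqref{iso}, for $\theta\in\Theta_s$,
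\[
\KL(\theta)\le4(n+1)k^{-2}\cdot36l\|\theta\|_2^2\le Cnl^2\|\theta\|_2^2/d .
\]
We conclude by \eqref{fano} with $r=r_0^2/s$. \qed

\subsubsection{Proof of Theorem \ref{thSmooth}}

We start from a smooth wave with values in a space of exponential dimension, and compress it by random projections, as is done for manifolds in \cite{BW}. Let $m=\lfloor c_1d/\ln d\rfloor\ge1$ for a small absolute constant $c_1$, and let $m'=d-m\ge d/2$. Define
\[
F(y)=2^{-m/2}\big(\cos\langle\sigma,y\rangle,\ \sin\langle\sigma,y\rangle\big)_{\sigma\in\{\pm1\}^m},\qquad y\in\R^m .
\]
This is a periodic $\sqrt m$-wave with $|F|=1$. For unit vectors $e_1,\dots,e_\nu$, the H\"older and Khintchine inequalities give
\begin{equation}\label{khin}
|\partial_{e_1}\cdots\partial_{e_\nu}F(y)|^2=2^{-m}\sum_\sigma\prod_{i=1}^\nu\langle\sigma,e_i\rangle^2\le(2\nu-1)!!\,.
\end{equation}
Let $G_1,\dots,G_p$ be $m'\times2^{m+1}$ matrices with independent centred Gaussian entries of variance $1/m'$. For $(y,z)\in\R^m\times\R^{m'}$ set $\phi_j(y,z)=(0,4G_jF(y))$.

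Bernstein's inequality states that an entire function of exponential type $k$, bounded by $a$ on $\R$, has derivative bounded by $ka$ on $\R$ \cite[Chapter 11]{Boas}. Applied along lines, it shows that any $\sqrt m$-wave $f$ is Lipschitz with constant $\sqrt m\sup|f|$. Let $\mathcal Y$ be a $1/(10\sqrt m)$-net of $[0,2\pi]^m$ with at most $(Cm)^m\le e^{Cc_1d}$ points. If $f$ is $2\pi$-periodic in each variable, then
\begin{equation}\label{net}
\sup|f|\le\tfrac{10}9\max_{\mathcal Y}|f|,\qquad \inf|f|\ge\min_{\mathcal Y}|f|-\tfrac1{10}\sup|f| .
\end{equation}

For fixed $y$, the matrix of the map $v\mapsto\sum_jv_jG_jF(y)$ has independent Gaussian entries of variance $1/m'$. If $c_1$ and $c_\gamma$ are small, the event in \eqref{rip} therefore holds for all $y\in\mathcal Y$ at once with probability at least $3/4$. On this event \eqref{net} extends the bounds to all $y$, with constants $1/2$ and $3/2$. This is \eqref{iso} for $K_\gamma s$-sparse $v$.

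Gaussian concentration gives $\P(|G_ju|>(1+\nu)|u|)\le e^{-m'\nu^2/2}$ for a fixed vector $u$. We apply this to the vectors in \eqref{khin}, for all $\nu\ge1$, $j\le p$, $y\in\mathcal Y$, and $e_1,\dots,e_\nu$ in a $\frac12$-net of the unit sphere with at most $5^m$ points. Since $\ln p\le c_\gamma d$, the total failure probability is at most
\[
p\,e^{Cc_1d}\sum_{\nu\ge1}5^{m\nu}e^{-m'\nu^2/2}\le\tfrac14 .
\]
Derivatives of $\sqrt m$-waves are $\sqrt m$-waves, so passing to all $y$ costs a factor $10/9$. By multilinearity, passing to all unit directions costs a factor $2^\nu$. This gives the stated derivative bounds. We fix matrices for which both events occur. Then $\phi_j$ is $20$-Lipschitz and bounded by $6$, so $\langle\phi_i,\phi_j\rangle$ is $240$-Lipschitz and Lemma \ref{lemAss} applies.

Finally, let $\theta\in\Theta_s$ with $\|\theta\|_2^2\le r_0^2/d$. The system has the form \eqref{triang}, with a $\sqrt m$-wave bounded by $a=6\|\theta\|_2$, and $a\le a\sqrt m\le6r_0$. Proposition \ref{propInfo}(iii) gives $\KL(\theta)\le CT\|\theta\|_2^2/(m\dn)^2$. The result follows from \eqref{fano} with $r=r_0^2/d$ and from \eqref{contLower}. \qed

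\subsection{Proof of the upper bound}

\subsubsection{Preliminaries}\label{sss:prelim}

We will use the following approximation several times. Mollifying an admissible drift $b$ gives admissible drifts $b_\delta$ with bounded derivatives of every positive order, and $b_\delta\to b$ uniformly. By monotonicity, solutions driven by the same Brownian motion stay within $\sup|b_\delta-b|/M$ of each other. This holds both for a common starting point and for the stationary solutions.

\begin{lemma}\label{lemFacts}
Let $b,b'$ be admissible, and let $P_t$ and $\mu$ belong to $b$.
\begin{itemize}
\item[(a)] If $f$ is $1$-Lipschitz, so is $P_tf$. Moreover $P_te^{\lambda f}\le e^{\lambda P_tf+\lambda^2t/2}$ for $\lambda\in\R$, and $\mu(f>\mu f+x)\le e^{-Mx^2}$ for $x>0$.
\item[(b)] If $F$ is measurable, $|F|\le1$ and $\dn\le1$, then for $x>0$
\[
\P\Big(\Big|\frac1n\sum_{i=1}^nF(X_{t_i})-\mu F\Big|>x\Big)\le2e^{-cn\dn x^2}.
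\]
\item[(c)] The stationary laws of $(X_t)_{-1\le t\le0}$ under $b$ and $b'$ are within $C\|b'-b\|_\mu$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}
For smooth $b$, monotonicity gives $|\nabla P_tf|\le e^{-Mt}P_t|\nabla f|$. Statement (a) and the inequalities
\begin{equation}\label{poinc}
t|\nabla P_tf|^2\le P_tf^2-(P_tf)^2,\qquad \mathrm{Var}_\mu(f)\le\frac1{2M}\|\nabla f\|_\mu^2
\end{equation}
are standard consequences, which do not require reversibility \cite[Chapter 2]{Wang}. From \eqref{poinc} we obtain
\[
2Mt\,\mathrm{Var}_\mu(P_tf)\le\mathrm{Var}_\mu(f)-\mathrm{Var}_\mu(P_tf),
\]
and also that $P_1f$ is $\frac12$-Lipschitz when $0\le f\le1$. These two facts and (a) extend to all admissible $b$ by approximation.

Thus $P_{\dn}$ has norm $\lambda_0\le(1+2M\dn)^{-1/2}$ on the centred functions of $L^2(\mu)$. By \cite[Theorem 1]{FJS}, for a stationary chain with $\lambda_0<1$ and for $|F|\le1$, the sum $\sum_iF(X_{t_i})$ is sub-Gaussian with variance proxy $n(1+\lambda_0)/(1-\lambda_0)$. This is at most $Cn/\dn$, which proves (b).

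For (c), let $g=b'-b$. By Girsanov's theorem and Pinsker's inequality, the two diffusions started from $\mu$ are within $\frac12\|g\|_\mu$ in total variation on a unit time interval. It remains to compare the invariant laws $\mu$ and $\mu'$. For stationary solutions with the same noise, $\frac d{dt}|X_t-X_t'|\le-M|X_t-X_t'|+|g(X_t)|$, so $\E|X_0-X_0'|\le\|g\|_\mu/M$. Hence
\[
d_{TV}(\mu,\mu')\le d_{TV}(\mu P_1,\mu P_1')+d_{TV}(\mu P_1',\mu'P_1')\le\frac{\|g\|_\mu}2+\frac{\|g\|_\mu}{2M}.\qedhere
\]
\end{proof}

Fix $\theta_0\in\Theta_s$. In the rest of this subsection $\P$, $\mu$, $P_t$, $K_t$, $\cD$ and $I$ refer to $\theta_0$. Put
\[
w_\theta=\frac{m_{\theta_0}-m_\theta}{\dn},\qquad \varepsilon_i=X_{t_i}-m_{\theta_0}(X_{t_{i-1}}),
\]
so that $X_{t_i}-m_\theta(X_{t_{i-1}})=\varepsilon_i+\dn w_\theta(X_{t_{i-1}})$. By Lemma \ref{lemFacts}(a), any predictable vectors $f_i$ satisfy
\begin{equation}\label{mart}
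\E\exp\Big(\sum_i\langle f_i,\varepsilon_i\rangle-\frac{\dn}2\sum_i|f_i|^2\Big)\le1 .
\end{equation}
For $a=1,2$, let $\langle f,g\rangle_{(a)}$ be the average of $\langle f,g\rangle(X_{t_{i-1}})$ over $i\le n/2$ and over $i>n/2$ respectively, and let $\|\cdot\|_{(a)}$ be the associated norm. We introduce
\[
\zeta:=\Lambda\sqrt{\frac{sq}T},\qquad \varrho:=\frac{\zeta\Lambda sB^2}{l}.
\]
Condition \eqref{horizon} gives $\varrho\le CC_0^{-1/2}$. For $2s$-sparse $v$, Assumption \ref{A3} and $B^2\ge l$ give
\begin{equation}\label{l1}
\|v\|_1^2\le\frac{2s}l\|v\|_I^2,\qquad \zeta\Lambda B^2\|v\|_1^2\le2\varrho\|v\|_I^2,\qquad \frac{B\|v\|_1}{\sqrt T}\le2\varrho\|v\|_I .
\end{equation}

Next we control the truncation. Let $\xi=\max_{1\le j\le p}K_{\dn}|\phi_j|$. By Proposition \ref{propStab}, $|w_\theta|\le\|\theta-\theta_0\|_1\,\xi$. The function $\xi$ is a maximum of $p$ functions that are $L$-Lipschitz with mean at most $L\sqrt d$. Lemma \ref{lemFacts}(a) therefore gives $\mu(\xi>B+Lx)\le pe^{-3q-Mx^2}$ for $x\ge0$. Hence $\mu(\xi^4)\le CB^4$ and $\mu(\xi>B)\le(\epsilon/T)^2$. The same argument applies to $\max_{1\le j\le p}|\phi_j|$ under any $\mu_\vartheta$, $\vartheta\in\Theta_s$. With $\bar\Phi=(\bar\phi_1,\dots,\bar\phi_p)$, the Cauchy--Schwarz inequality yields
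\begin{equation}\label{trunc}
\|\xi1_{\{\xi>B\}}\|_\mu^2\le\frac{CB^2\epsilon}T,\qquad \|(\Phi-\bar\Phi)v\|_{\mu_\vartheta}\le\frac{CB\|v\|_1}{\sqrt T}.
\end{equation}
We write $\bar w_\theta=w_\theta1_{\{\xi\le B\}}$.

\subsubsection{The design set $\cT''$}

Consider the bounded functions
\[
\langle\alpha_j^\vartheta,\alpha_{j'}^\vartheta\rangle,\qquad|\beta_j^\vartheta|^2,\qquad\langle h_j^\vartheta,\bar w_\theta\rangle\qquad\big(\vartheta\in\cN\cup\{\theta_0\},\ \theta\in\cN,\ 1\le j,j'\le p\big).
\]
There are at most $e^{Csq}$ of them. Let $\cT''$ be the event that the following holds on both halves of the sample: the empirical mean of each such function $F$ is within $C\zeta\sup|F|$ of $\mu F$, and $\|\xi1_{\{\xi>B\}}\|_{(a)}\le CB/\sqrt T$. By Lemma \ref{lemFacts}(b), a union bound, \eqref{trunc} and Markov's inequality, we can choose $C$ so that $\P(\cT'')\ge1-\epsilon/3$.

Let $\theta_*\in\cN$ satisfy $\|\theta_*-\theta_0\|_1\le1/(B\sqrt T)$. On $\cT''$ we have $\|\xi\|_{(a)}\le CB$, and so
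\begin{equation}\label{star}
\|w_{\theta_*}\|_{(a)}\le C/\sqrt T .
\end{equation}

\begin{lemma}\label{lemDesign}
Let $C_1\ge1$, and let $C_0$ be large enough in terms of $C_1,L,M$. On $\cT''$ the following holds for $a=1,2$ and every $\vartheta\in\cN\cup\{\theta_0\}$ with $\|\vartheta-\theta_0\|_I\le C_1\zeta$. For all $2s$-sparse $v$ and all $j$,
\begin{gather}
\tfrac12\|v\|_I\le\|v\|_{I(\vartheta)}\le2\|v\|_I,\label{d1}\\
\|\alpha_v^\vartheta\|_{(a)}\le2\|v\|_I,\qquad\|\beta_j^\vartheta\|_{(a)}^2\le C\Lambda^2\frac ls,\qquad\|h_v^\vartheta\|_{(a)}\le C\Lambda\|v\|_I,\label{d2}
\end{gather}
where $C$ does not depend on $C_1$. For all $\theta\in\cN$, with $u=\theta-\theta_0$,
\begin{equation}\label{d3}
\langle h_u^\vartheta,w_\theta\rangle_{(a)}\ge\tfrac14\|u\|_I^2 .
\end{equation}
\end{lemma}

\begin{proof}
The choice of $C_0$ makes $C_1\varrho$ as small as we wish. The functionals $\Gamma_j'$ and $\Gamma_j''$ depend only on the path over $[-1,0]$. By Lemma \ref{lemFacts}(c), replacing $\theta_0$ by $\vartheta$ changes the expectation of a bounded functional of that path by at most $CC_1\zeta$ times its supremum norm.

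Applied to $|\bar\Phi v|^2\le B^2\|v\|_1^2$ and combined with \eqref{l1}, this shows that $\|\bar\Phi v\|_{\mu_\vartheta}^2$ and $\|\bar\Phi v\|_\mu^2$ differ by at most $CC_1\varrho\|v\|_I^2$. By \eqref{trunc} and \eqref{l1}, replacing $\bar\Phi$ by $\Phi$ changes either norm by at most $C\varrho\|v\|_I$. This proves \eqref{d1}, and also $\|\bar\Phi v\|_{\mu_\vartheta}^2\le2\|v\|_I^2$.

By the definition of $\cT''$, the change of parameter and Jensen's inequality,
\[
\|\alpha_v^\vartheta\|_{(a)}^2\le\|\alpha_v^\vartheta\|_{\mu_\vartheta}^2+CC_1\zeta B^2\|v\|_1^2\le\|\bar\Phi v\|_{\mu_\vartheta}^2+CC_1\varrho\|v\|_I^2\le4\|v\|_I^2 .
\]
The projection onto a ball is $1$-Lipschitz. Hence \eqref{analytic}, applied to $b_\vartheta$, gives
\[
\|\beta_j^\vartheta\|_{\mu_\vartheta}^2\le\E_\vartheta|\Gamma_j''|^2\le\Big(\frac{N\dn}\tau\Big)^2\,2\kappa\tau\en\le C\Lambda^2\frac ls .
\]
Passing to the empirical norm adds at most $CC_1\zeta\Lambda^2B^2=CC_1\varrho\Lambda l/s$. This proves the second bound in \eqref{d2}. The third follows from the first two and \eqref{l1}.

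For \eqref{d3}, write $\Gamma_u=\Gamma_u'+\Gamma_u''$. We have $|\Gamma_u|,|h_u^\vartheta|\le C\Lambda B\|u\|_1$ and $|\bar w_\theta|\le B\|u\|_1$. Let $\approx$ denote equality up to $CC_1\zeta\Lambda B^2\|u\|_1^2$. Then
\begin{align*}
\langle h_u^\vartheta,w_\theta\rangle_{(a)}&\approx\langle h_u^\vartheta,\bar w_\theta\rangle_{(a)}\approx\langle h_u^\vartheta,\bar w_\theta\rangle_\mu&&\text{(definition of $\cT''$)}\\
&\approx\langle h_u^\vartheta,\bar w_\theta\rangle_{\mu_\vartheta}=\E_\vartheta\langle\Gamma_u,\bar w_\theta(X_0)\rangle&&\text{(from $\theta_0$ to $\vartheta$)}\\
&\approx\E_{\theta_0}\langle\Gamma_u,\bar w_\theta(X_0)\rangle=\langle\bar\Phi u,\cD\bar w_\theta\rangle_\mu&&\text{(from $\vartheta$ to $\theta_0$)}\\
&\approx\langle\Phi u,\cD w_\theta\rangle_\mu .
\end{align*}
The last step uses \eqref{trunc}, the bound $\|\Phi u\|_\mu\le B\|u\|_1$, and the fact that $\cD$ has norm at most $C\Lambda$ on $L^2(\mu)$. Now
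\[
\|\nabla(\Phi u)\|_\mu^2\le\en\|u\|_1^2\le\frac{2s\en}{l}\|\Phi u\|_\mu^2=\frac{\|\Phi u\|_\mu^2}{512\kappa\tau}.
\]
So Proposition \ref{propStab} applies to $g=\Phi u$ and gives $\langle\Phi u,\cD w_\theta\rangle_\mu\ge\frac12\|u\|_I^2$. By \eqref{l1} the accumulated error is at most $CC_1\varrho\|u\|_I^2\le\frac14\|u\|_I^2$.
\end{proof}

\subsubsection{The pilot set $\cT'$}

Let $x_0=\ln(6\#\cN/\epsilon)\le Csq$ and
\[
\cT':=\Big\{\Big|2\sum_{i\le n/2}\langle w_\theta(X_{t_{i-1}}),\varepsilon_i\rangle\Big|\le\frac T4\|w_\theta\|_{(1)}^2+4x_0\ \text{ for all }\theta\in\cN\Big\}.
\]
Using \eqref{mart} with $f_i=\pm\frac12w_\theta(X_{t_{i-1}})$, Markov's inequality and a union bound, we get $\P(\cT')\ge1-\epsilon/3$. The pilot minimizes
\[
2\sum_{i\le n/2}\langle w_\theta(X_{t_{i-1}}),\varepsilon_i\rangle+\frac T2\|w_\theta\|_{(1)}^2
\]
over $\cN$. Comparing with $\theta_*$ and using \eqref{star}, we find on $\cT'\cap\cT''$ that
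\[
\frac T4\|w_{\widetilde\theta}\|_{(1)}^2\le\frac{3T}4\|w_{\theta_*}\|_{(1)}^2+8x_0\le Csq .
\]
Let $u=\widetilde\theta-\theta_0$. Lemma \ref{lemDesign} with $\vartheta=\theta_0$ and the Cauchy--Schwarz inequality give $\frac14\|u\|_I^2\le C\Lambda\|u\|_I\|w_{\widetilde\theta}\|_{(1)}$. Hence $\|\widetilde\theta-\theta_0\|_I\le C_1\zeta$ for some $C_1\ge1$ depending only on $L$ and $M$. We fix this $C_1$, and then $C_0$. On $\cT'\cap\cT''$ the conclusions of Lemma \ref{lemDesign} now hold for $\vartheta=\widetilde\theta$.

\subsubsection{The martingale set $\cT$ and the proof of Theorem \ref{thUpper}}

Define
\[
U(v)=\frac2T\sum_{i>n/2}\langle\alpha_v^{\widetilde\theta}(X_{t_{i-1}}),\varepsilon_i\rangle,\qquad V_j=\frac2T\sum_{i>n/2}\langle\beta_j^{\widetilde\theta}(X_{t_{i-1}}),\varepsilon_i\rangle ,
\]
and, for a large constant $C_2$,
\[
\lambda:=C_2\sqrt{\frac{(s+\Lambda^2)\ln(ep/(s\epsilon))}T},\qquad \cT:=\big\{|U(v)+\langle v,V\rangle|\le\lambda\|v\|_I\text{ for all $2s$-sparse }v\big\}.
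\]
We claim that $\P(E\setminus\cT)\le\epsilon/3$, where $E=\cT'\cap\cT''$. The integrands are predictable, because $\widetilde\theta$ depends only on the first half of the sample. For any field $f$ depending only on that half, \eqref{mart} gives
\begin{equation}\label{tail}
\P\Big(\Big|\frac2T\sum_{i>n/2}\langle f(X_{t_{i-1}}),\varepsilon_i\rangle\Big|>x,\ \|f\|_{(2)}\le\sigma\Big)\le2\exp\Big(-\frac{Tx^2}{4\sigma^2}\Big).
\end{equation}

For $U$, take a $\frac12$-net of the unit sphere of $\|\cdot\|_I$ in each coordinate subspace of dimension $2s$. This requires at most $\binom p{2s}5^{2s}$ points in total. By \eqref{d2} and \eqref{tail}, on $E$ and outside an event of probability $\epsilon/6$,
\[
|U(v)|\le C\|v\|_I\sqrt{\frac{s\ln(ep/(s\epsilon))}T}\qquad\text{for all $2s$-sparse }v.
\]

For $V$, take $\sigma^2=C\Lambda^2l/s$ from \eqref{d2}. Integrating \eqref{tail} gives $\E[1_Ee^{TV_j^2/(8\sigma^2)}]\le3$. So, on $E$ and outside an event of probability $\epsilon/6$, we have $\sum_je^{TV_j^2/(8\sigma^2)}\le18p/\epsilon$. Jensen's inequality then shows that every set $S$ of $2s$ indices satisfies
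\[
\sum_{j\in S}V_j^2\le\frac{16s\sigma^2}T\ln\frac{9p}{s\epsilon}\le\frac{C\Lambda^2l}T\ln\frac{ep}{s\epsilon}.
\]
Since $\|v\|_2\le\|v\|_I/\sqrt l$, the claim follows. Therefore $\P(\cT\cap\cT'\cap\cT'')\ge1-\epsilon$.

We now work on this intersection. The expression inside the absolute value in $Q(\theta)$ equals $U(v)+\langle v,V\rangle+\langle h_v^{\widetilde\theta},w_\theta\rangle_{(2)}$. By \eqref{star}, \eqref{d1} and \eqref{d2},
\[
Q(\widehat\theta)\le Q(\theta_*)\le2\lambda+C\Lambda/\sqrt T\le C\lambda .
\]
Test in the direction $u=\widehat\theta-\theta_0$. By \eqref{d3} and \eqref{d1},
\[
\tfrac14\|u\|_I^2\le\langle h_u^{\widetilde\theta},w_{\widehat\theta}\rangle_{(2)}\le Q(\widehat\theta)\|u\|_{I(\widetilde\theta)}+\lambda\|u\|_I\le C\lambda\|u\|_I .
\]
Hence $l\|u\|_2^2\le\|u\|_I^2\le C\lambda^2$. As $s+\Lambda^2\le3s(1+s\en^2\dn^2/l^2)$, the theorem follows. \qed

\subsection{Proof of the information and stability inequalities}\label{ss:proofIneq}

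\subsubsection{Proof of Proposition \ref{propInfo}}

Let $\sigma_t^2=(1-e^{-2t})/2$, and note that $\sigma_t^2\ge t/4$ for $t\le1$. For $h\in(0,\infty]$, variation of constants gives
\[
Z_0=e^{-h}Z_{-h}+\sigma_h(G-A_h),\qquad A_h:=\frac1{\sigma_h}\int_0^he^{-t}f(Y_{-t})\,dt .
\]
Here $G$ is standard Gaussian and independent of $Y$ and $Z_{-h}$, and the first term is absent for $h=\infty$. Let $\cG_h=\sigma(Y_{-h},Y_0)$ and $\cG_\infty=\sigma(Y_0)$. Let $\cK(h)$ be the expected divergence of the conditional law of $G-A_h$ given $\cG_h$ with respect to the law of $G$.

The law of $Y$ does not depend on $f$. Given $Y_{-h}$, the future of $Y$ is independent of $Z_{-h}$. The chain rule therefore yields
\begin{equation}\label{chain}
\KL(f)=\cK(\infty)+\sum_{i=1}^n\cK(t_i-t_{i-1}).
\end{equation}
By convexity, $\cK(h)\le\frac12\E|A_h|^2$.

(i) The initial laws have divergence $\cK(\infty)\le a^2$. By Girsanov's theorem the path on $[0,T]$ adds at most $Ta^2/2$, and sampling can only decrease the divergence.

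(ii) For a $k$-wave and a standard Gaussian vector $G'$ in $\R^m$,
\begin{equation}\label{heat}
\E f(y+\sigma G')=e^{-k^2\sigma^2/2}f(y).
\end{equation}
Hence $|\E\langle f(Y_t),f(Y_{t+r})\rangle|\le a^2e^{-k^2\sigma_r^2/2}$. The substitution $x=e^{-r}$ gives
\begin{equation}\label{int}
\int_0^\infty e^{-r}e^{-k^2\sigma_r^2/2}\,dr\le\int_0^1e^{-k^2(1-x)/4}\,dx\le\frac4{k^2}.
\end{equation}
Since $\int_0^he^{-2t}dt=\sigma_h^2$, we obtain for every $h$
\begin{equation}\label{second}
\E|A_h|^2\le\frac{2a^2}{\sigma_h^2}\int_0^he^{-2t}\,dt\int_0^\infty e^{-r}e^{-k^2\sigma_r^2/2}\,dr\le\frac{8a^2}{k^2}.
\end{equation}
With \eqref{chain}, this proves (ii).

(iii) Suppose that $|A_h|\le a_0\le1$, and let $A_h'$ be a conditionally independent copy of $A_h$ given $\cG_h$. The conditional $\chi^2$-divergence, which dominates the Kullback--Leibler divergence, equals $\E[e^{\langle A_h,A_h'\rangle}\mid\cG_h]-1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and \eqref{second}, we get
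\begin{equation}\label{chi}
\cK(h)\le\E\big|\E[A_h\mid\cG_h]\big|^2+\frac{8a_0^2a^2}{k^2}.
\end{equation}

For $h=\dn$ we may take $a_0=2a\sqrt{\dn}$. Given $\cG_h$, the vector $Y_{-t}$ is Gaussian, with covariance equal to the identity times
\[
\big(\sigma_{\dn-t}^{-2}+e^{-2t}\sigma_t^{-2}\big)^{-1}\ge\tfrac18\min\{t,\dn-t\}.
\]
By \eqref{heat},
\[
\big|\E[A_h\mid\cG_h]\big|\le\frac{2a}{\sqrt{\dn}}\int_0^{\dn}e^{-k^2\min\{t,\dn-t\}/16}\,dt\le\frac{64a}{k^2\sqrt{\dn}}.
\]
Since $ak\le1$ and $\dn\le1$, \eqref{chi} gives $\cK(\dn)\le Ca^2/(k^4\dn)$.

For $h=\infty$ we may take $a_0=\sqrt2a$. The reversibility of $Y$, \eqref{heat} and \eqref{int} give $|\E[A_\infty\mid Y_0]|\le4\sqrt2a/k^2$. So $\cK(\infty)\le48a^2/k^4$. Inserting both bounds in \eqref{chain} proves (iii). \qed

\subsubsection{Proof of Proposition \ref{propSector}}

By the approximation of Section \ref{sss:prelim}, we may assume that $b$ is smooth and that $f,h$ are $C^1$ with bounded gradients. Lipschitz $f$ and $h$ then follow by mollification, since $\mu$ has a density.

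The stationary solution is a functional of a two-sided Brownian motion $W$. It is the limit, as $R\to\infty$, of the solutions started from $0$ at time $-R$. For $r<0$, let $J_r$ be the Jacobian of the flow from time $r$ to time $0$ along this solution. Then
\[
J_0=\mathrm{Id},\qquad\|J_r\|_{\rm op}\le e^{Mr},\qquad\partial_rJ_r=J_r\nabla b(X_r).
\]
Let $D$ be the Malliavin derivative over $L^2(\R;\R^d)$. By the formula for the derivative of a diffusion \cite[Chapter 2]{Nua}, dominated convergence and the closedness of $D$, the variable $F(W):=f(X_0)$ belongs to $\mathbb D^{1,2}$ and
\[
D_rF=1_{\{r<0\}}J_r^\star\nabla f(X_0).
\]
As a function of $r$, this has total variation at most $(1+L/M)|\nabla f(X_0)|$. Let $S_t$ be the translation by $t$ on functions of $r$, and let $H(W):=h(X_0)$. It follows that
\begin{equation}\label{bv}
\|(S_t-1)DF\|_{L^1(\R)}\le\kappa t\,|\nabla f(X_0)|,\qquad\|DH\|_{L^\infty(\R)}\le|\nabla h(X_0)| .
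\end{equation}

Take independent two-sided Brownian motions $W',W''$. For $a\in[0,1]$ set
\[
W^a=\sqrt{1-a}\,W'+\sqrt a\,W'',\qquad \widetilde W^a=\sqrt{1-a}\,W'+\sqrt a\,(W''_{t+\cdot}-W''_t).
\]
Each of these is a Brownian motion, and their cross-covariance operator is $(1-a)+aS_t$. The quantity $\E[H(W^a)F(\widetilde W^a)]$ equals $\langle h,f\rangle_\mu$ at $a=0$ and $\langle h,P_tf\rangle_\mu$ at $a=1$. Gaussian interpolation gives
\[
\langle h,(P_t-1)f\rangle_\mu=\int_0^1\E\big\langle DH(W^a),\,(S_t-1)DF(\widetilde W^a)\big\rangle_{L^2(\R)}\,da .
\]
For smooth cylindrical $F$ and $H$, this expression for the difference of the two endpoint values is the finite-dimensional interpolation formula \cite[Section 1.3]{Tal}. It extends to $\mathbb D^{1,2}$ because both sides are continuous there. Now \eqref{bv} and the Cauchy--Schwarz inequality prove \eqref{sector}.

The first bound in \eqref{analytic} follows from $\E|f(X_t)-f(X_0)|^2=2\langle f,(1-P_t)f\rangle_\mu$. For the second, it suffices by density to take $f$ bounded. Let $f_t=(1-P_t)f$. Integrating the first inequality in \eqref{poinc} gives $\|\nabla P_rf\|_\mu\le r^{-1/2}\|f\|_\mu$. Thus, by \eqref{sector},
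\[
\|P_rf_t\|_\mu^2=\langle P_rf_t,(1-P_t)P_rf\rangle_\mu\le\frac{\sqrt2\,\kappa t}r\,\|P_{r/2}f_t\|_\mu\|f\|_\mu .
\]
So $\varphi(r):=r\|P_rf_t\|_\mu$ satisfies $\varphi(r)^2\le2\sqrt2\,\kappa t\|f\|_\mu\,\varphi(r/2)$. The function $\varphi$ is bounded on every interval $(0,R]$. Taking the supremum there gives $\varphi\le2\sqrt2\,\kappa t\|f\|_\mu$. \qed

\subsubsection{Proof of Proposition \ref{propStab}}

We write $\Delta=\dn$. Both sides of the identity
\begin{equation}\label{swap}
\frac\Delta\tau(1-P_\tau)K_\Delta=(1-P_\Delta)K_\tau
\end{equation}
are equal to $\tau^{-1}\big(\int_0^\Delta+\int_0^\tau-\int_0^{\Delta+\tau}\big)P_t\,dt$. We split $w=K_\Delta g+\rho$ and treat the two terms separately.

\emph{The main term.} By \eqref{swap} the sum in $\cD K_\Delta$ telescopes, and
\[
g-\cD K_\Delta g=P_{N\Delta}(1-K_\Delta)g+(1-P_{N\Delta})(1-K_\tau)g .
\]
By the second bound in \eqref{analytic}, the first term has norm at most $\frac{3\kappa}{2N}\|g\|_\mu\le\frac18\|g\|_\mu$. By the first bound in \eqref{analytic} and Jensen's inequality, the second term has norm at most $2\sqrt{2\kappa\tau}\,\|\nabla g\|_\mu\le\frac18\|g\|_\mu$.

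\emph{The remainder.} It remains to prove $|w|\le K_\Delta|g|$ and, for $\Delta\le\Delta_*$, that $\|\cD\rho\|_\mu\le\frac14\|g\|_\mu$. We prove both without the condition on $\nabla g$. They are stable under uniform approximation of $b'$, so we may assume that $b'$ is smooth with bounded derivatives.

Let $m'_r(x)$ be the mean at time $r$ of the diffusion with drift $b'$ started from $x$, and let $G_r=\nabla m'_r$. The matrix $G_r$ is the expectation of the Jacobian $J'_r$ of that flow. This Jacobian has operator norm at most $1$ and solves $\partial_rJ'_r=-\nabla b'(X'_r)J'_r$. Hence, pointwise,
\[
G_0=\mathrm{Id},\qquad\|G_r\|_{\rm op}\le1,\qquad\|G_r-G_{r'}\|_{\rm op}\le L|r-r'| .
\]
Apply It\^o's formula to $m'_{\Delta-t}(X_t)$, where $X$ has drift $b$, and use the backward equation for $m'$. This gives
\[
w=\frac1\Delta\int_0^\Delta P_t[G_{\Delta-t}\,g]\,dt .
\]
It follows that $|w|\le K_\Delta|g|$ and $\|\rho\|_\mu\le L\Delta\|g\|_\mu$. Moreover
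\[
\rho=K_\Delta[(G_\Delta-\mathrm{Id})g]+\frac1\Delta\int_0^\Delta P_t[(G_{\Delta-t}-G_\Delta)g]\,dt .
\]
We use \eqref{swap} for the first term and \eqref{analytic} for the second:
\[
\frac\Delta\tau\|(1-P_\tau)\rho\|_\mu\le2L\Delta\|g\|_\mu+\frac1\tau\int_0^\Delta\frac{3\kappa\tau}t\,Lt\,\|g\|_\mu\,dt\le5\kappa L\Delta\|g\|_\mu .
\]
Therefore $\|\cD\rho\|_\mu\le(1+5\kappa N)L\Delta\|g\|_\mu\le\frac14\|g\|_\mu$ by \eqref{const}, which completes the proof. \qed

\end{document}
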